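# Universality of the smallest singular value in arbitrary norms for almost square random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $N\times n$ matrix with i.i.d. centered subgaussian entries of variance 1, where $0\le N-n=o(N)$. We study the minimum of $\|Ax\|_X/\|x\|_Y$ for two arbitrary norms. If $N-n$ is bounded, then up to a factor $1+o(1)$ this minimum has asymptotically the same distribution as for a Gaussian matrix, uniformly in both norms. This covers every operator norm of the inverse of a square matrix. For unbounded $N-n$ the same holds when $X=\ell_p$ with $p$ fixed, and for general $X$ it holds up to a change of $o(N-n)$ in the number of columns. For square matrices we deduce the limit laws of $\min_{|x|=1}\|Ax\|_1$ and of the largest entry of $A^{-1}$.

**Résumé**

**Universalité de la plus petite valeur singulière pour des normes quelconques.** Soit $A$ une matrice $N\times n$ à coefficients i.i.d. sous-gaussiens, centrés et réduits, avec $0\le N-n=o(N)$. À un facteur $1+o(1)$ et à $o(N-n)$ colonnes près, le minimum de $\|Ax\|_X/\|x\|_Y$ a asymptotiquement la même loi que dans le cas gaussien, uniformément en $X$ et $Y$.

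## Version française abrégée

Notons $s_{X,Y}(A)$ ce minimum, où $X,Y$ sont deux normes sur $\mathbb R^N\supset\mathbb R^n$.

**Théorème 0.1.** *Pour tout $\varepsilon\in\,]0,1/2]$, il existe $\delta>0$, ne dépendant que de $\varepsilon$ et de la constante sous-gaussienne, tel que si $1\le N-n+1\le\delta N$ et $n'=n+\lfloor\varepsilon(N-n)\rfloor$, deux telles matrices $A$ et $A'$, de tailles $N\times n$ et $N\times n'$ et de lois éventuellement différentes, vérifient*
$$\mathbb P\big(s_{X,Y}(A)\le t\big)\le\mathbb P\big(s_{X,Y}(A')\le(1+\varepsilon)t\big)+\varepsilon$$
*pour toutes les normes $X,Y$ et tout $t>0$.*

La preuve repose sur le fait suivant : pour $m$ grand, projeter un ensemble fixé sur l'orthogonal de $N-m$ colonnes multiplie, avec grande probabilité, sa largeur gaussienne par $(1+o(1))\sqrt{m/N}$.

## 1. Introduction

Fix $b\ge2$. By a *random matrix* we mean a matrix whose entries are independent copies of a centered random variable $\beta$ of variance 1 with $\mathbb P(|\beta|>t)\le2e^{-t^2/b^2}$. Constants $C,c>0$ depend only on $b$, and $|\cdot|$ is the Euclidean norm. For $n\le N$ we identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^N$. Given an $N\times n$ matrix $A$ and two norms on $\mathbb R^N$, put
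$$s_{X,Y}(A)=\min_{x\in\mathbb R^n\setminus\{0\}}\frac{\|Ax\|_X}{\|x\|_Y}.$$

Rudelson [11] bounded this quantity from below for $X=\ell_1$, $Y=\ell_2$ and $n<N<2n$, and so obtained polynomial estimates for singular values and Kashin subspaces. Lower bounds in spaces of finite volume ratio appear in [8]. Much more is now known when both norms are Euclidean. The optimal lower estimate is due to Rudelson and Vershynin [12], with sharp forms for square matrices in [14,7]. Tao and Vu [17] proved that for bounded $N-n$ the limit distribution does not depend on the law of the entries.

We ask for which norms this independence of the law persists. Non-Euclidean norms usually distinguish between laws: already $\|Ae_1\|_1$ is close to $N\mathbb E|\beta|$. Oymak and Tropp [10] proved universality for Euclidean restricted singular values and pointed out that it fails for their $\ell_1$ version. In the other direction, Nguyen and Vu [9] showed that the normal vector of a random hyperplane shares several statistics with a uniform unit vector. We show that for almost square matrices no restriction on the norms is needed.

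**Theorem 1.1.** *For every $\varepsilon\in(0,1/2]$ there is $\delta=\delta(\varepsilon,b)>0$ with the following property. Let $1\le N-n+1\le\delta N$ and $n'=n+\lfloor\varepsilon(N-n)\rfloor$. Let $A$ and $A'$ be random matrices of sizes $N\times n$ and $N\times n'$, with possibly different entry laws. Then for all norms $X,Y$ and all $t>0$,*
$$\mathbb P\big(s_{X,Y}(A)\le t\big)\le\mathbb P\big(s_{X,Y}(A')\le(1+\varepsilon)t\big)+\varepsilon .$$

Either law may be Gaussian, so the comparison goes both ways. The entries need not be symmetric or have a density. If $N-n<1/\varepsilon$, then $n'=n$; we do not know whether one can always take $n'=n$. We give no rate of convergence. In the Euclidean case, [17] gives a polynomial rate under weaker moment assumptions.

No single $\delta$ serves all subgaussian laws. Indeed, let $X=\ell_1$, $Y=\ell_2$, and let $N/n$ tend to a constant in $(1,2)$. In the Gaussian case $s_{X,Y}(A')$ is of order $N$ by [11]. If $\beta$ takes the values $0,\pm q^{-1/2}$, then $s_{X,Y}(A)\le2\sqrt q\,N$ with high probability, and $q$ can be arbitrarily small.

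## 2. Norms of the inverse and embeddings into $\ell_p$

For a square matrix, $1/s_{X,Y}(A)=\|A^{-1}:X\to Y\|$, which we take to be infinite if $A$ is singular. Theorem 1.1 gives at once the following.

**Corollary 2.1.** *Let $A,A'$ be $n\times n$ random matrices with $n\ge n_0(\varepsilon,b)$. For all norms $X,Y$ and all $t>0$,*
$$\mathbb P\big(\|A^{-1}:X\to Y\|\ge(1+\varepsilon)t\big)\le\mathbb P\big(\|A'^{-1}:X\to Y\|\ge t\big)+\varepsilon.$$

For a bounded set $T$ write $r(T)=\sup_{z\in T}|z|$ and $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

**Corollary 2.2.** *Let $A$ be an $n\times n$ random matrix, and let $K,M$ be the unit balls of $X$ and $Y^*$. If $w(K)/r(K)$ and $w(M)/r(M)$ tend to infinity with $n$, then for every $t>0$,*
$$\mathbb P\big(w(K)w(M)\,s_{X,Y}(A)>t\sqrt n\big)\to e^{-t-t^2/2}.$$
*In particular, this is the limit of both*
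$$\mathbb P\Big(\min_{|x|=1}\|Ax\|_1>\frac t{\sqrt{2\log n}}\Big)\quad\text{and}\quad\mathbb P\Big(\max_{i,j}|(A^{-1})_{ij}|<\frac{2\log n}{t\sqrt n}\Big).$$

For the quantity studied in [11], no additional columns are needed.

**Theorem 2.3.** *Let $1\le p\le\infty$. For $X=\ell_p^N$ and arbitrary $Y$, Theorem 1.1 holds with $n'=n$ and $\delta=\delta(\varepsilon,b,p)$.*

The last two statements are proved at the end of Section 3.

## 3. Proof of Theorem 1.1

As in [17], we project away from most of the columns and apply a central limit theorem to the remaining ones. The main new point is that this projection preserves the mean width of an arbitrary set, with asymptotically exact constant (Proposition 3.2). This lets us replace both unit balls by finite sets, for which only inner products matter.

### 3.1. Notation and standard tools

Sets are taken to be compact. We call $T$ *$s$-small* if $r(T)\le1$ and $w(T)\le\sqrt s$. The letter $\xi$ denotes a vector of independent copies of $\beta$, and $G_k$ a standard Gaussian matrix with $k$ rows. We write $O_P$ for bounds in probability, $d_H$ for Hausdorff distance, $A^+$ for the pseudo-inverse, and $A^{+T}$ for its transpose. We use the following known facts.

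**(A)** [13] If $P$ is an orthogonal projection of rank $m$, then $\big\||P\xi|-\sqrt m\big\|_{\psi_2}\le C$.

**(B)** [12] For an $N\times n$ random matrix and $D=N-n+1$, one has $\mathbb P(s_n(A)\le tD/\sqrt N)\le(Ct)^D+e^{-cN}$.

**(C)** [16] Every $T$ has nested partitions $\mathcal A_h$ with $\#\mathcal A_h\le2^{2^h}$ and $\sum_h2^{h/2}\operatorname{diam}\mathcal A_h(z)\le Cw(T)$ for all $z\in T$. It also has a $\rho$-net of cardinality at most $\exp(Cw(T)^2/\rho^2)$.

**(D)** [4] If $r(T)\le1$, each of the following holds with probability at least $1-e^{-u^2/2}$:

- $r(G_kT)\le w(T)+\sqrt k+u$;
- $G_kT\supset(w(T)-\sqrt k-u)B_2^k$, provided $T$ is convex and the radius is positive;
- $\inf_T|G_kz|\ge\sqrt{k-1}-w(T)-u$, provided $T\subset S^{N-1}$.

In particular, for $k\le N/2$ the Haar distributed frame $U=(G_kG_k^T)^{-1/2}G_k$ satisfies
$$\sqrt N\,U=\big(I+O_P(\sqrt{k/N})\big)G_k.\tag{1}$$

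**(E)** (Bernstein's inequality for martingales.) Consider adapted variables indexed by $j=N,\dots,m+1$. Suppose each is a sum of a term of conditional $\psi_1$-norm at most $C/j$ and a term of conditional $\psi_2$-norm at most $\sigma_j$, where $\sum\sigma_j^2\le C/m$. Then for $\tau\le1$ their conditionally centered partial sums stay in $[-\tau,\tau]$ with probability at least $1-2e^{-c\tau^2m}$.

Let $a_1,\dots,a_N$ be the columns of an $N\times N$ random matrix. Put $A_m=(a_1,\dots,a_{N-m})$ and $R_m=A_m^+$. Let $P_m$ be the projection onto the orthogonal complement $F_m$ of the range of $A_m$. For $m\ge N$ put $P_m=I$ and $R_m=0$.

By (B), rank deficiency has probability at most $e^{-cN}$, which is absorbed in all estimates below. To keep $\dim F_m=m$ always, let $F_{m-1}$ be any hyperplane of $F_m$ when $a_{N-m+1}\perp F_m$.

Suppose $A=A_d$ has $n=N-d$ columns and $k\ge d$. Let $\tilde P_k,\tilde R_k$ be the analogous objects built from the first $n-k$ columns of $A^T$. Since $I=AR_k+P_k$ on $\mathbb R^N$ and $I=A^T\tilde R_k+\tilde P_k$ on $\mathbb R^n$,
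$$A^+=R_k+A^+P_k,\qquad A^{+T}=(I-P_d)\tilde R_k+A^{+T}\tilde P_k.\tag{2}$$

### 3.2. Mean width of projections

**Lemma 3.1.** *Let $P$ project onto a subspace $F$ of dimension $m\ge2$, and let $w(PT)>0$. Put $\theta=P\xi/|P\xi|$, or any unit vector of $F$ if $P\xi=0$, and let*
$$\Delta=1-\frac{w((P-\theta\theta^T)T)}{w(PT)}.$$
*Then $0\le\Delta\le1$, $\|\Delta\|_{\psi_1}\le C/m$, and $|\mathbb E\Delta-\frac1{2m}|\le Cm^{-13/12}$.*

*Proof.* Width is continuous, and is unchanged by translations and by taking convex hulls. So we may assume that $T$ is a convex body in $F$ with $0\in T$ and $w(T)=1$, whose support function $\phi$ is smooth on $F\setminus\{0\}$.

Let $x$ be standard Gaussian in $F$ and $H=\nabla^2\phi\ge0$. Homogeneity gives $H(x)x=0$ and $\langle x,\nabla\phi\rangle=\phi$. Also $|\nabla\phi|\le r(T)\le\sqrt{2\pi}$, so $\mathbb E\phi^2\le C$. For Lipschitz $\chi$, Gaussian integration by parts gives
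$$\mathbb E_x\,\chi\operatorname{tr}H=\mathbb E_x\,\chi\phi-\mathbb E_x\langle\nabla\chi,\nabla\phi\rangle.\tag{3}$$
In particular $\mathbb E_x\operatorname{tr}H=1$.

For a smooth convex Lipschitz function $\psi$ on $\mathbb R$ and a standard normal variable $\gamma$, Taylor's formula gives
$$\mathbb E\psi(\gamma)-\psi(0)=\int\psi''(s)\,\mathbb E(\gamma-|s|)_+\,ds=\mathbb E\,\psi''(\gamma)k(\gamma),\qquad k(s)=\int_0^\infty te^{-t|s|-t^2/2}dt.$$
Here $k$ is Lipschitz, $0\le k\le1$, and $\mathbb Ek(\gamma)=1/2$. Applying this on lines parallel to $\theta$, we get
$$\Delta=\mathbb E_x\,k(\langle x,\theta\rangle)\langle H(x)\theta,\theta\rangle\le\langle(\mathbb E_xH)\theta,\theta\rangle.\tag{4}$$

Let $v\in F$ be a unit vector. By (A), $|P\xi|\ge\sqrt m/2$ outside an event of probability $2e^{-cm}$, so $\|\sqrt m\langle v,\theta\rangle\|_{\psi_2}\le C$. Since $\mathbb E_xH$ has trace 1, (4) gives the $\psi_1$ estimate. Moreover,
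$$\big\|\sqrt m\langle v,\theta\rangle-\langle v,\xi\rangle\big\|_{L_4}=\big\|\langle v,\theta\rangle(\sqrt m-|P\xi|)\big\|_{L_4}\le Cm^{-1/2}.\tag{5}$$

Next, for orthogonal unit vectors $u,v$ we have
$$\big|\mathbb E\,k(\langle u,\xi\rangle)\langle v,\xi\rangle^2-\tfrac12\big|\le C\|u\|_\infty^{1/3}.\tag{6}$$
To see this, mollify $k$ at scale $\tau\le1$, at a cost of $C\tau$. The third derivative of the integrand in $\xi_i$ is then at most $C\tau^{-2}|u_i|(u_i^2+v_i^2)(1+\langle v,\xi\rangle^2)$. Replacing the coordinates one at a time by normal variables therefore costs $C\tau^{-2}\|u\|_\infty$. The Gaussian value is $1/2$, and $\tau=\|u\|_\infty^{1/3}$ gives (6).

Put $\chi(x)=\big||x|/\sqrt m-1\big|+\|x\|_4/\sqrt m$. For a unit vector $v\in F$ orthogonal to $x$,
$$\big|m\,\mathbb E_\xi\,k(\langle x,\theta\rangle)\langle v,\theta\rangle^2-\tfrac12\big|\le C\big(m^{-1/2}+\chi(x)^{1/3}\big).\tag{7}$$
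If $\chi\le1/2$, this follows from (5) and (6) with $u=x/|x|$. Otherwise it holds because the left side is bounded.

The function $\chi$ is $2m^{-1/2}$-Lipschitz. Since $\mathbb E\|x\|_4^4=3\sum P_{ii}^2\le3m$, we have $\|\chi\|_{L_2}\le Cm^{-1/4}$. Thus (3) gives $\mathbb E\chi\operatorname{tr}H\le Cm^{-1/4}$, and Hölder's inequality gives $\mathbb E\chi^{1/3}\operatorname{tr}H\le Cm^{-1/12}$. Now apply (7) to the eigenvectors of $H(x)$ orthogonal to $x$, and substitute into (4). ∎

**Proposition 3.2.** *Let $1\le m\le N$ and $Cm^{-1/12}\le\tau\le1$. For every $T\subset\mathbb R^N$, with probability at least $1-Ce^{-c\tau^2m}$,*
$$e^{-\tau}w(T)\le\sqrt{N/m}\;w(P_mT)\le e^\tau w(T).$$
*If $T$ is $m$-small, then $r(P_mT)\le C\sqrt{m/N}$ with probability at least $1-Ce^{-cm}$.*

*Proof.* Let $\Delta_j$ be the relative loss of width in passing from $F_j$ to $F_{j-1}$; put $\Delta_j=1/(2j)$ if the width is already zero. By Lemma 3.1, outside an event of probability $Ce^{-cm}$ all $\Delta_j$ with $j>m$ are at most $1/2$. The variables $-\log(1-\min(\Delta_j,1/2))$ have conditional $\psi_1$-norm at most $C/j$ and conditional mean $1/(2j)+O(j^{-13/12})$. The first claim follows from (E).

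Apply it to a segment $[0,v]$ at level $\lceil Ct\rceil$, where $t\ge m$. Since $|P_jv|$ increases with $j$,
$$\mathbb P\big(|P_mv|>C|v|\sqrt{t/N}\big)\le Ce^{-t}.$$
This is trivial if the level exceeds $N$. Now choose a point in each cell of the partitions (C), starting at the level $h_0$ with $m\le2^{h_0}<2m$. Use the last bound with $t=2^h$ for the points of level $h_0$ and for the links from level $h-1$ to level $h>h_0$. Outside probability $Ce^{-cm}$, summation along chains gives $\sqrt N\,r(P_mT)\le C(\sqrt m+w(T))$. ∎

### 3.3. The pseudo-inverse

**Lemma 3.3.** *Let $|y|,|z|\le1$ and $Cm^{-1/2}\le\tau\le1$. With probability at least $1-Ce^{-c\tau^2m}$,*
$$\Big|m|R_m^Ty|^2-\sum_{i\le N-m}y_i^2\Big|\le\tau,\qquad\sqrt N\,|\langle y,R_mz\rangle|\le\tau.$$

*Proof.* The vector $v_j=R_j^Ty$ is the unique element of $F_j^\perp$ with $\langle a_i,v_j\rangle=y_i$ for $i\le N-j$. Write $\xi=a_{N-j+1}$, $\alpha=y_{N-j+1}$ and $\kappa=(j-1)/|P_j\xi|^2$. Then
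$$v_{j-1}=v_j+(\alpha-\langle\xi,v_j\rangle)P_j\xi/|P_j\xi|^2,$$
and so
$$(j-1)|v_{j-1}|^2-j|v_j|^2-\alpha^2=\kappa(\alpha-\langle\xi,v_j\rangle)^2-\alpha^2-|v_j|^2,$$
$$\sqrt N\langle v_{j-1}-v_j,z\rangle=\kappa(\alpha-\langle\xi,v_j\rangle)\frac{\langle\xi,\sqrt NP_jz\rangle}{j-1}.$$

Set $\kappa=0$ when $|P_j\xi|^2<j/2$, and stop after such a step. Stop also when $|P_jz|>C\sqrt{j/N}$ or $j|v_j|^2>2$. The first two causes have total probability at most $Ce^{-cm}$.

Now $0\le\kappa\le2$, and $\|\kappa-1\|_{\psi_2}\le Cj^{-1/2}$ by (A). Before stopping, both right-hand sides satisfy (E) with $\sigma_j=C|\alpha|/\sqrt j$. With $\kappa$ replaced by 1 they would be centered, because $v_j\perp P_jz$. Hence their conditional means are $O(j^{-1/2}(\alpha^2+1/j))$, and these sum to $O(m^{-1/2})$. By (E), both stopped sums stay in $[-\tau,\tau]$ with the required probability. This also excludes the third cause of stopping. ∎

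**Proposition 3.4.** *Let $T,M$ be $s$-small and $1\le s\le m$. With probability at least $1-Ce^{-c\sqrt{sm}}$,*
$$r(R_mT)+r(R_m^TM)\le\frac C{\sqrt m},\qquad\sqrt N\sup_{y\in M,\,z\in T}|\langle y,R_mz\rangle|\le C\Big(\frac sm\Big)^{1/4}.$$

*Proof.* By (2), $R_m=\sum_jR_jP_{2j}$, where $j=m,2m,4m,\dots$. By (B), $\|R_j\|\le C\sqrt N/j$ outside probability $Ce^{-cj}$. Proposition 3.2 then gives $r(R_mT)\le\sum_jCj^{-1/2}\le Cm^{-1/2}$.

If $m<N/4$, the second identity in (2) gives $|R_m^Ty|\le|\tilde R_my|+\|R_m\||\tilde P_my|$, and both terms are at most $Cm^{-1/2}$ on $M$. If $m\ge N/4$, the bound on $\|R_m\|$ suffices. So the first claim holds for all $m$-small sets, outside probability $Ce^{-cm}$.

Consequently, for $j$-small sets $M',T'$, outside probability $Ce^{-cj}$,
$$\sqrt N\sup_{M'\times T'}|\langle y,R_jP_{2j}z\rangle|\le\sqrt N\,r(R_j^TM')\,r(P_{2j}T')\le C.\tag{8}$$

Put $\rho=(s/j)^{1/4}$. We show that on $M\times T$ the bound (8) improves to $C\rho$, outside probability $Ce^{-c\rho^2j}$. Summing over $j$ then finishes the proof. By (8) we may assume that $\rho$ is small.

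By (C), $M$ and $T$ have $\rho$-nets of cardinality at most $e^{C\rho^2j}$. Since $R_jP_{2j}=R_j-R_{2j}$, Lemma 3.3 with $\tau$ a large multiple of $\rho$ handles all pairs of net points. The differences between points and their approximants, divided by $2\rho$, form $j$-small sets. So (8) bounds the approximation error by $C\rho$. ∎

### 3.4. Replacing the last columns

From now on we consider sequences with $N\to\infty$, $d=N-n$ and $D=d+1=o(N)$. Write $P=P_d$. A sequence of sets is *admissible* if $r(T)=O(1)$ and $w(T)=O(\sqrt D)$. Take $k$ in (2) to be a large multiple of $D$. Then (B) and the two propositions give, for admissible $M,T$,
$$\sqrt{N/D}\;r(PT)+\sqrt D\,r(A^+T)+\sqrt D\,r(A^{+T}M)+\sqrt N\sup_{M\times T}|\langle y,A^+z\rangle|=O_P(1).\tag{9}$$
The bound depends only on $b$ and the admissibility constants.

For a fixed real number $\lambda$, define
$$\Phi(A;M,T,T')=\sup_{y\in M,\,z\in T}\ \inf_{z'\in T'}\sqrt N\Big(\langle y,A^+z\rangle+\frac\lambda{\sqrt D}|P(z-z')|\Big).$$
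We will prove that its law is universal. Distances between laws are taken in the bounded Lipschitz metric. The next lemma uses the familiar smoothing and interpolation method; compare [1,10].

**Lemma 3.5.** *Let $\iota=(i,j)$ range over a product set of cardinality $e^{O(D)}$, and let $k=O(D)$. Let $f_\iota:\mathbb R^k\to\mathbb R$ be $O(1)$-Lipschitz, and let $L_\iota,L'_\iota$ be linear maps into $\mathbb R^k$ of norm $O(D^{-1/2})$. Put $\Psi_L(x)=\max_i\min_jf_{ij}(L_{ij}x)$. Then the following distances tend to zero as $\tau\to0$, uniformly for given implicit constants.*

*(a) The distance between the laws of $\Psi_L(g)$ and $\Psi_{L'}(g)$, if $\|L_\iota L_{\iota'}^T-L'_\iota L'^{\,T}_{\iota'}\|\le\tau/D$ for all $\iota,\iota'$.*

*(b) The distance between the laws of $\Psi_L(\xi)$ and $\Psi_L(g)$, if $L_\iota^TB_2^k\subset\tau D^{-1/2}B_2+\tau D^{-1}B_\infty$ for all $\iota$.*

*Proof.* Fix an accuracy $\eta$, on which the implicit constants below may depend. A net argument gives $\mathbb E\max_\iota|L_\iota\xi|=O(1)$. So outside probability $\eta$, all arguments of the $f_\iota$ lie in a ball of bounded radius. There we write
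$$f_\iota(v)=\min_{v'}\max_{|e|\le1}\big(f_\iota(v')+\operatorname{Lip}(f_\iota)\langle e,v-v'\rangle\big)$$
and restrict $v',e$ to nets. Up to $\eta$, this reduces $\Psi_L$ to a max-min-max of $e^{O(D)}$ affine forms $\zeta_\alpha=\langle l_\alpha,x\rangle+c_\alpha$ with $|l_\alpha|^2=O(1/D)$. In case (b), discard the $B_2$ part of each $l_\alpha$, at expected cost $O(\tau)$. Then $\|l_\alpha\|_\infty=O(\tau/D)$.

Replace each maximum or minimum by $\pm\sigma^{-1}\log\sum\exp(\pm\sigma\,\cdot)$. For a suitable $\sigma=O(D)$, $\sigma\ge1$, this costs at most $\eta$. Call the resulting function $S(\zeta)$. The numbers $p_\alpha=\partial_\alpha S$ are products of three Gibbs weights. Thus they sum to 1, and $\log p_\alpha$ is $6\sigma$-Lipschitz in the sup norm. The chain rule and Hölder's inequality, applied at each of the three levels, give
$$|\partial_v^qS|\le C\sigma^{q-1}\sum_\alpha p_\alpha|v_\alpha|^q,\qquad q\le3.$$
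It suffices to compare expectations of $f(S)$, where $f$ has three bounded derivatives.

In case (a), $\sum|\partial_\alpha\partial_{\alpha'}f(S)|=O(\sigma)$. Gaussian interpolation bounds the difference by $O(\sigma\tau/D)=O(\tau)$.

In case (b), put $x=\xi\sin t+g\cos t$, and regard $f(S)$ as a function $h(x)$. Then $\frac d{dt}\mathbb Eh(x)=\sum_i\mathbb E\,\dot x_i\partial_ih(x)$. Expand $\partial_ih$ in $x_i$ around 0. The constant and linear terms contribute nothing, since $\mathbb E\dot x_i=\mathbb E\dot x_ix_i=0$.

For small $\tau$, changing $x_i$ by $s$ changes each $p_\alpha$ by a factor at most $e^{|s|}$. Hence the remainder is at most
$$O(\sigma^2\tau/D)\;\mathbb E\big(|\dot x_i|x_i^2e^{|x_i|}\big)\;\mathbb E\sum_\alpha p_\alpha\big|_{x_i=0}\,l_{\alpha i}^2 .$$
By the same factor bound and independence, $\mathbb Ep_\alpha|_{x_i=0}\le C\,\mathbb Ep_\alpha$. Summing over $i$ gives $O(\sigma^2\tau/D^2)=O(\tau)$. ∎

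Let $m=QD$ for a fixed integer $Q\ge2$, and write $A=(A_m,Z)$. Identify $F_m$ with $\mathbb R^m$ and put
$$W=P_mZ,\qquad\Pi=\sqrt{N/m}\,P_m,\qquad\Lambda y=y''-Z^TR_m^Ty,$$
where $y''$ consists of the last $m-d$ coordinates of $y\in\mathbb R^n$. The matrix $W$ has size $m\times(m-d)$. Solving the least squares problem gives $A^+P_mz=(-R_mZu,u)$ with $u=W^+P_mz$, and $Pz=(I-WW^+)P_mz$. So replacing $A^+$ by $A^+P_m$ in $\Phi$ produces exactly
$$\Phi_m:=\Phi(W;\Lambda M,\Pi T,\Pi T'),$$
where $m$ now plays the role of $N$.

**Lemma 3.6.** *Let $M,T,T'$ be admissible and $\#M=e^{O(D)}$. Replacing $Z$ by an independent Gaussian matrix changes the law of $\Phi_m$ by at most $Ce^{-c\sqrt Q}+o(1)$.*

*Proof.* Choose $m_1$ with $D\log(eN/D)\ll m_1\ll N$. The set $\Sigma$ of $D$-sparse unit vectors is $m_1$-small. By the two propositions, outside probability $Ce^{-c\sqrt Q}+o(1)$, the sets $\Pi T$, $\Pi T'$ and $\sqrt mR_m^TM$ have bounded radii, and
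$$r(P_m\Sigma)\le r(P_{m_1}\Sigma)=o(1),\qquad\sqrt m\sup_{M\times\Sigma}|\langle y,R_mz\rangle|=O(\sqrt{m_1/N})=o(1).$$
The last estimate uses $R_m=R_{m_1}+R_mP_{m_1}$. Condition on such an $A_m$. Every $\omega\in(B_2\cap F_m)\cup\sqrt mR_m^TM$ then has Euclidean norm $o(1)$ on its $D$ largest coordinates. Thus, uniformly,
$$\omega\in o(1)\big(B_2+D^{-1/2}B_\infty\big).\tag{10}$$

Put $\bar W=W/\sqrt m$. For bounded $u,v$ and $y\in M$, consider the maps sending $Z$ to $\bar Wu$, $\bar W^Tv$ and $Z^TR_m^Ty$. Their adjoints send unit vectors to tensors $m^{-1/2}\omega\otimes e$, with $\omega$ as in (10) and $|e|=O(1)$. Hence any bounded number of these maps, taken together, satisfies the hypothesis of Lemma 3.5(b) with $\tau=o(1)$.

The net bound in that lemma shows that $\|\bar W\|$ and $r(\Lambda M)$ are $O_P(1)$. Applying the lemma to the minimum of $|\bar Wu|$ over a fine net of the sphere, we also get $1/s_{\min}(\bar W)=O_P(1)$, because this holds in the Gaussian case.

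Now $\Phi_m=\sup_{y,z}\inf_{z'}\big(\langle\Lambda y,u\rangle+\lambda\sqrt Q|v'|\big)$, where $u,v,u',v'$ solve
$$\bar Wu+v=\Pi z,\quad\bar W^Tv=0,\qquad\bar Wu'+v'=\Pi(z-z'),\quad\bar W^Tv'=0.$$
Outside an event of arbitrarily small probability, this system has a bounded inverse and the objective has a bounded Lipschitz constant. We may then add a large constant times the norms of the four residuals and minimize freely over $u,v,u',v'$ in a bounded ball, without changing the value.

Finally, restrict these variables, $\Pi z$ and $\Pi z'$ to nets. They lie in spaces of dimension $O(D)$, so the nets have cardinality $e^{O(D)}$. Lemma 3.5(b) applies. ∎

### 3.5. Reduction to finite sets

The choice of cells in the next proof is taken from the sparsification of Gaussian suprema by De, Nadimpalli, O'Donnell and Servedio [2].

**Lemma 3.7.** *Let $1\le k=o(N)$, let $T$ be $k$-small, and let $0<\eta<1$. There is a set $T^*$, not depending on the entry law, with $\log\#T^*\le C_\eta k$, $r(T^*)\le2$ and $w(T^*)\le2w(T)$, such that for large $N$,*
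$$\mathbb P\big(\sqrt{N/k}\;d_H(P_kT,P_kT^*)>C\eta\big)\le C\eta.$$

*Proof.* We begin with a Gaussian fact. If $r(V)\le\rho$, then outside probability $6(3/\eta)^ke^{-u^2/2}$,
$$d_H\big(G_kV,\,w(V)B_2^k\big)\le\eta\,w(V)+\rho(\sqrt k+3u).\tag{11}$$
One direction is (D). For the other, fix a point $w(V)\cos t\cdot e$ of the ball, where $|e|=1$. On an enlarged probability space write $G_k^Te=g\cos t+g'\sin t$, with $g$, $g'$ and $(I-ee^T)G_k$ independent. Let $z$ maximize $\langle g,\cdot\rangle$ on $V$. The distance from $G_kz$ to our point is at most
$$|\langle g,z\rangle-w(V)|+|\langle g',z\rangle|+|(I-ee^T)G_kz|.$$
By Gaussian concentration this is at most $\rho(\sqrt k+3u)$ outside probability $5e^{-u^2/2}$. A net of the ball gives (11).

Choose $h_0$ with $k/\eta\le2^{h_0}<2k/\eta$. Put $h_1=h_0+\lceil C/\eta\rceil$ and $\rho_h=\eta\sqrt k\,2^{-h/2}$. By (C), the cells $S\in\mathcal A_h$ with $h_0\le h\le h_1$ and $\operatorname{diam}S\le\rho_h$ cover $T$. Pick $z_S\in S$, and put
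$$S^*=z_S+w(S)\,\mathcal B,\qquad\mathcal B=\sqrt{\pi/2}\;q^{-1}\{-1,1\}^q,\qquad q=\lceil2^{h_1+1}/\eta^2\rceil.$$
Then $w(S^*)=w(S)$ and $r(S^*-z_S)\le\rho_h$. The union $T^*$ of the $S^*$ has the stated cardinality, radius and width.

Take $m=Q(k+1)$ with $Q=Q(\eta)$ large. By Proposition 3.2 and a union bound, with probability at least $1-\eta$ all the sets $V=S-z_S$ and $V=S^*-z_S$ satisfy
$$|w(\Pi V)-w(S)|\le\eta\sqrt k,\qquad r(\Pi V)\le C\rho_h.$$
Apply (11) to each $\Pi V$, with $u=C2^{h/2}$ and an independent $G_k$. The failure probabilities sum to at most $C\eta$. Otherwise, $G_k\Pi S$ and $G_k\Pi S^*$ are within $C\eta\sqrt k$ of the same ball for every $S$. Hence $d_H(G_k\Pi T,G_k\Pi T^*)\le C\eta\sqrt k$.

If the last $m-k$ columns of $A_k$ are Gaussian, then $F_k$ is Haar distributed in $F_m$, and (1) gives the lemma. Each one-sided Hausdorff distance, suitably normalized, is a functional $\Phi_m$ with $d=k$, $M=\{0\}$ and $\lambda=1$. So Lemma 3.6 gives the general case. ∎

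**Theorem 3.8.** *Let $M,T,T'$ be admissible, and let $G$ be a Gaussian matrix of the same size as $A$. The distance between the laws of $\Phi(A;M,T,T')$ and $\Phi(G;M,T,T')$ tends to zero.*

*Proof.* After rescaling the sets and $\lambda$, we may assume that the three sets are $D$-small. Fix $\eta>0$. Each replacement below changes the law by at most $C\eta$ for large $N$.

*Step 1: finite sets.* Take $k=Q_1D$ with $Q_1$ large. By (2) and Proposition 3.4, we may replace $A^+$ by $A^+P_k$. The functional then depends on $T,T'$ only through $P_kT,P_kT'$. By (9), its Lipschitz constant for $d_H$ is $O_P(\sqrt{N/D})$. So Lemma 3.7, with sufficiently high accuracy, lets us replace $T,T'$ by sets of cardinality $e^{O(D)}$. These become $D$-small after division by 2, whatever the accuracy. Thus the same $Q_1$ lets us restore $A^+$.

For $M$, use the second identity in (2):
$$\langle y,A^+z\rangle=\langle\tilde R_ky,z\rangle-\langle\tilde R_ky,Pz\rangle+\langle\tilde P_ky,A^+z\rangle.$$
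By Proposition 3.4 for $A^T$ and by (9), the first two terms are uniformly at most $\eta/\sqrt N$ outside probability $\eta$, if $Q_1$ is large. By (9) and Lemma 3.7 for $A^T$, we may replace $M$ by a finite set in the same way. We can therefore assume that all three sets have cardinality $e^{O(D)}$.

*Step 2: inner products.* Take $m=QD$, where $Q$ will be chosen last. By Proposition 3.4 and Lemma 3.6, we may replace $\Phi$ by $\Phi_m$ and take $Z$ Gaussian. Since $R_m^Ty\perp F_m$, the matrix $W$ is then standard Gaussian and independent of $(\Pi,\Lambda)$.

Fix $\tau>0$. With probability tending to 1 as $Q\to\infty$, the map $\Pi$ preserves all inner products on $T\cup T'$ up to $\tau$, and $\Lambda$ does so on $M$. For $\Pi$, apply Proposition 3.2 to segments, polarize, and take a union bound. For $\Lambda$, note that given $A_m$, the vector $\Lambda y$ is Gaussian with mean $y''$ and covariance $|R_m^Ty|^2I_{m-d}$. By Lemma 3.3, $|\Lambda y|^2=|y|^2+O(\tau+1/Q)$ outside probability $Ce^{-c\tau^2m}$, and we conclude in the same way. Condition on such $\Pi,\Lambda$.

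*Step 3: the Gaussian matrix.* By rotational invariance, we may apply independent Haar rotations to $\Lambda M$ and to $\Pi(T\cup T')$. These sets have bounded radii and cardinality $e^{O(D)}$. Their widths are thus $O(\sqrt D)$, uniformly in $Q$.

Proposition 3.4, applied to $W$, lets us replace $W^+$ by $W^+P_\ell^W$. Here $P_\ell^W$ is the projection $P_\ell$ built from $W$, and $\ell=Q_2D$ with $Q_2$ independent of $Q$. Given $W$, the functional now sees each rotated set only through its projection onto an $\ell$-dimensional subspace. By (1), up to an error tending to zero in probability as $Q\to\infty$, it equals
$$\max_{y,z}\min_{z'}\Big(\langle\Gamma'\Lambda y,\,S\Gamma\Pi z\rangle+\lambda\big|S'\Gamma\Pi(z-z')\big|\Big).$$
Here $\sqrt D\,\Gamma$ and $\sqrt D\,\Gamma'$ are independent standard Gaussian matrices with $\ell$ rows. The $\ell\times\ell$ matrices $S$ and $S'$ represent $(D/\sqrt m)W^+P_\ell^W$ and $I-WW^+$. By (B), $\|S\|$ is bounded in probability, uniformly in large $Q$.

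Choose $\tau$ small and then $Q$ large. Given $W$ and $\Gamma'$, Lemma 3.5(a) replaces $\Pi z,\Pi z'$ by $z,z'$. Given $W$ and $\Gamma$, it then replaces $\Lambda y$ by $y$. The resulting law does not involve $\beta$, and $\eta$ was arbitrary. ∎

### 3.6. End of the proof

Write $K_r=K\cap rB_2^N$. We need a scale $r$ at which $K_r$ contains the random section of $K$ and also has a large projection. The splitting of $K$ in the second case below is similar to the one in [6].

**Lemma 3.9.** *Let $K\subset\mathbb R^N$ be a symmetric convex body and $\eta>0$. Suppose that $d=o(N)$ is constant or tends to infinity, and let $d'=d-\lfloor\varepsilon d\rfloor$. One can dilate $K$ so that $K_1$ is admissible and, for some $c_0>0$ independent of $N$ and all large $N$, each of the following has probability at least $1-\eta$:*

*(a) $|G_dz|\ge c_0\sqrt D$ for all $z\in K\cap S^{N-1}$;*

*(b) $G_{d'+1}K_1\supset c_0\sqrt D\,B_2^{d'+1}$.*

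*Proof.* The function $w(K_r)/r$ is continuous and nonincreasing, with values going from $\mathbb E|g|$ to 0. If $d\to\infty$, dilate so that $w(K_1)=(1-\varepsilon/4)\sqrt d$. Since $\sqrt{d'+1}\le(1-\varepsilon/2+o(1))\sqrt d$, both claims follow from (D).

Let $d$ be constant. Choose $v_1,\dots,v_D\in K$ spanning a parallelepiped of maximal volume. Order them so that its smallest height is $h=\operatorname{dist}(v_D,V)$, where $V=\operatorname{span}(v_1,\dots,v_d)$. Let $V'$ be the span of all $D$ vectors.

The coefficients of $z\in V'$ in this basis are at most $|z|/h$ in absolute value, so $hB_2\cap V'\subset DK$. For $z\in K$, maximality shows that the coefficients of $P_{V'}z$ are at most 1 in absolute value, and that $|P_{V^\perp}z|\le h$. Writing $P_{V^\perp}z=(z-P_{V'}z)+(P_{V'}-P_V)z$, we obtain $P_{V^\perp}K\subset3D\,K_h$.

Choose $\rho$ with $w(K_\rho)=u\rho$, where $u=u(d,\eta)$ is large, and put $\sigma=\max(h,\rho)$. With probability at least $1-\eta$, the set $G_DK_\sigma$ contains a centered ball of radius $c(d,\eta)\sigma$. If $\sigma=\rho$, this follows from (D). If $\sigma=h$, it follows by restricting $G_D$ to $V'$.

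For $d\ge1$ and $z\in K$ we also have
$$|G_dz|\ge s_{\min}(G_d|_V)(|z|-\sigma)-3D\,r(G_dK_\sigma).$$
Since $w(K_\sigma)\le u\sigma$, the last term is $O_P(\sigma)$. Dilating so that $\sigma$ is a small constant gives (a), (b) and $w(K_1)\le u$. For $d=0$ we have $K\subset\sigma B_2$, and (a) is vacuous. ∎

*Proof of Theorem 1.1.* Suppose the theorem fails for some $\varepsilon$. Then there is a sequence of counterexamples with $D/N\to0$. We may assume that $d$ is constant or tends to infinity. Fix a small $\eta>0$.

Rescale $X$ so that its unit ball $K$ is as in Lemma 3.9. Let $M\subset\mathbb R^{n'}$ be the dual unit ball of the restriction of $Y$, and rescale $Y$ so that $\max(r(M),w(M)/\sqrt D)=1$. For an $N\times n'$ matrix $H$ of full rank put
$$\nu(H)=\sqrt N\sup\big\{\langle y,H^+z\rangle:\ y\in M,\ z\in K_1\cap H\mathbb R^{n'}\big\}.$$

Apply Theorem 3.8 to $\Phi(A;\{0\},K\cap S^{N-1},\{0\})$ with $\lambda=-1$, unless $K\cap S^{N-1}$ is empty. By (1) and Lemma 3.9(a), the range of $A$ misses $K\cap S^{N-1}$ outside probability $C\eta$. Let $\hat A$ be $A$ completed to $n'$ columns of the same law. Then, outside probability $C\eta$,
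$$\sqrt N/s_{X,Y}(A)\le\nu(\hat A),\qquad\nu(A')\le\sqrt N/s_{X,Y}(A').\tag{12}$$

We next show that $\nu$ is universal. Let $H$ be any $N\times n'$ random matrix, $P=I-HH^+$ and $D'=d'+1$, so that $D/2\le D'\le D$. Consider $\Phi(H;\{0\},\frac{c_0}2\sqrt{D'/N}B_2^N,K_1)$ with $\lambda=1$. By (1) and Lemma 3.9(b), it vanishes outside probability $C\eta$ when $H$ is Gaussian. By Theorem 3.8, in general it is at most $c_1=c_0/4$ outside probability $C\eta$. Comparing support functions, we see that $\sqrt{N/D'}\,PK_1$ then contains the ball of radius $c_1$ in the range of $P$. By (9) we may also assume that $\sqrt N|\langle y,H^+z\rangle|\le C_1=C_1(\eta)$ on $M\times K_1$.

For $z\in K_1$ put $\theta=\sqrt{N/D'}|Pz|/c_1$. There is $z'\in\theta K_1$ with $Pz'=Pz$. Then $z-z'$ lies in $(1+\theta)K_1$ and in the range of $H$, so
$$\sqrt N\langle y,H^+z\rangle\le(1+\theta)\nu(H)+\theta C_1\le\nu(H)+2\theta C_1.$$
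Hence $\nu(H)=\Phi(H;M,K_1,\{0\})$ with $\lambda=-2C_1/c_1$, outside probability $C\eta$. By Theorem 3.8, for any two entry laws, every fixed $\tau>0$, all large $N$ and all $s$,
$$\mathbb P(\nu(H)\ge s)\le\mathbb P(\nu(H')\ge s-\tau)+C\eta.\tag{13}$$

To make the error multiplicative, we bound $\nu(G)$ from below for Gaussian $G$. Choose $y\in M$ maximizing the norm of $v=G^{+T}y$. This choice depends only on $G^TG$, so $\ker G^T\oplus\mathbb Rv$ is a Haar distributed subspace of dimension $d'+1$. By (1) and Lemma 3.9(b), outside probability $C\eta$ some $z\in K_1$ has projection $\frac{c_0}2\sqrt{D/N}\,v/|v|$ onto this subspace. Such a $z$ lies in the range of $G$, so $\nu(G)\ge\frac{c_0}2\sqrt D\,|v|$.

It remains to bound $\sqrt D|v|$ from below. There are two cases.

- If $r(M)\ge\eta$, use the fact that $|G^{+T}e|^{-2}$ has the $\chi^2_{D'}$ law for each fixed unit vector $e$.
- If $r(M)<\eta$, then $w(M)=\sqrt D$. The least right singular vector $e$ of $G$ is uniform on the sphere. By concentration, $\sup_M\langle y,e\rangle\ge c\sqrt{D/N}$ outside probability $C\eta$, and so $|v|\ge c\sqrt{D/N}/s_{n'}(G)$. By [15], for $j\le N/2$ the $j$-th smallest singular value of an $N\times N$ Gaussian matrix is at most $Cj/\sqrt N$ outside probability $Ce^{-cj^2}$. Interlacing gives $s_{n'}(G)=O_P(D/\sqrt N)$.

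In both cases $\nu(G)\ge2c_2$ outside probability $C\eta$, with $c_2>0$ independent of $N$. By (13), $\nu(A')\ge c_2$ outside probability $C\eta$. Applying (13) again with $\tau=\varepsilon c_2$, we get
$$\mathbb P(\nu(\hat A)\ge s)\le\mathbb P\big((1+\varepsilon)\nu(A')\ge s\big)+C\eta .$$
Together with (12), this contradicts the choice of the sequence once $C\eta<\varepsilon$. ∎

*Proof of Theorem 2.3.* The additional columns were used only in Lemma 3.9 for $d\to\infty$. Let $K=B_p^N$. Put $\omega=N^{1-1/p}$ if $p>1$, and $\omega=\sqrt{\log(N/D)}$ if $p=1$. For every fixed $t>0$ and all large $N$,
$$c\,\omega\le w\big(K_{t\omega/\sqrt D}\big)\le C_p\,\omega.$$
For $p>1$ this follows from $N^{-1/p}B_\infty^N\subset K$ and $w(K)\le C_p\omega$. For $p=1$ it follows from the estimate $w(K_r)\asymp\sqrt{\log(eN\min(r,1)^2)}$, valid for $r\ge N^{-1/2}$ [5].

So there are $r_1\le r_2$, with bounded ratio, such that $w(K_{r_1})\ge2r_1\sqrt D$ and $w(K_{r_2})\le r_2\sqrt D/2$. Dilate so that $r_2=1$. Then (D) gives Lemma 3.9 with $d'=d$. ∎

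*Proof of Corollary 2.2.* By Corollary 2.1 and the continuity of the limit, we may take $A$ Gaussian. Normalize so that $w(K)=w(M)=1$; then $r(K),r(M)\to0$. We may rotate $K$ and $M$ by independent Haar matrices.

Fix $k$ and write $A^{-1}=R_k+A^{-1}P_k$. Outside probability $Ce^{-c\sqrt k}$, the term $R_k$ contributes at most $Ck^{-1/4}$ to $\sqrt n\|A^{-1}:X\to Y\|$, and at most $C/k$ to $\|A^{-1}\|/\sqrt n$. The second term has rank at most $k$. By (D) and (1), the projections of the rotated bodies $\sqrt nK$ and $\sqrt nM$ onto fixed $k$-dimensional subspaces converge in probability to unit balls. Hence
$$\|A^{-1}P_k:X\to Y\|=(1+o_P(1))\,\|A^{-1}P_k\|/n.$$
Letting $k\to\infty$, we see that $s_{X,Y}(A)/\sqrt n$ and $\sqrt n\,s_n(A)$ have the same limit law. By Edelman's theorem [3], $\mathbb P(\sqrt n\,s_n(A)>t)\to e^{-t-t^2/2}$. The two examples follow from $w(B_1^n)\sim\sqrt{2\log n}$ and $w(B_2^n)\sim\sqrt n$. ∎
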